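\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\MD}{\mathsf{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}

\title{Optimal tracking of quantum states in real time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A source emits $n$ quantum systems per unit time, in a state which moves as a diffusion. We determine the smallest mean square error with which this state, or any smooth function of it, can be followed in real time. For states of any finite dimension and any fixed rank, the error is asymptotic to $n^{-1/2}$ times a causal version of the Holevo bound. The lower bound holds for all causal measurements, with unlimited quantum memory. It is attained by coupling the systems linearly to a squeezed field and performing homodyne detection.

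\noindent
We also find the exact limit for trackers which measure batches of $o(\sqrt n)$ systems jointly and keep only classical data between batches. This class contains the optimal measurements for a constant state, followed by a Kalman filter. The two limits differ. For qubits, and for a natural loss function in every dimension, we obtain both in closed form. One is turned into the other by interchanging a minimum and an integral over frequencies.

\noindent
Quantum memory saves at most a factor two in the number of systems. This factor is approached by pure qubits, for which joint measurements bring no asymptotic gain when the state is constant.
\end{abstract}

\section{Introduction}

The asymptotic theory of estimating a constant quantum state is well understood. From $n$ identical systems one obtains a mean square error of order $1/n$, and the best constant is the Holevo bound \cite{Holevo,HM,KG,YFG,YCH}. For qubits, Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} showed how this constant can be reached physically. They localize the state using a small part of the sample, couple the other qubits to a bosonic field, and monitor the field in continuous time.

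Continuous monitoring is mostly used for quantities which change, and in a sensor or a feedback loop the estimate is needed at once. In this paper we ask what replaces the Holevo bound in that situation, and whether the optimal measurement for a constant state remains optimal.

Let $(\rho_t)_{0\le t\le1}$ be a diffusion with values in the density matrices. The $k$-th system arrives at time $k/n$ in the state $\rho_{k/n}$. Before the next one arrives we must announce an estimate $\hat\theta_k$ of a vector $f(\rho_{k/n})$. The risk is
\begin{equation}\label{eq.risk}
R_n=\frac1n\sum_{k=1}^n\E\,|\hat\theta_k-f(\rho_{k/n})|^2 .
\end{equation}
An average over the last $m$ systems has variance of order $1/m$, and it lags behind the signal with a square error of order $m/n$. Thus about $\sqrt n$ systems matter at any moment, and $R_n$ is of order $n^{-1/2}$. Our main result, Theorem \ref{th.main}, is that
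\begin{equation}\label{eq.intro}
\lim_{n\to\infty}\sqrt n\,\inf R_n=\E\int_0^1\cH(\rho_t)\,dt ,
\end{equation}
where the infimum is over all causal quantum strategies. The {\it causal Holevo bound} $\cH(\rho)$ is the value of a convex problem involving only observables of a single system.

The natural candidate for an optimal tracker measures short batches of systems by an optimal joint measurement and passes the results to a Kalman filter. We compute the best constant $\cH_0$ for all strategies of this kind, and find that it can be strictly larger than $\cH$. The reason is the following. All announced estimates are classical data, so the observables which represent them must commute, at different times as well as at equal times. This is achieved by adding noise, as in heterodyne detection. Measurements on short batches add white noise, while a quantum memory can shape the spectrum of the noise. If one spin component moves quickly and another slowly, their filters overlap only in a narrow band, and almost no noise is needed outside it.

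Theorems \ref{th.qubit} and \ref{th.logdet} make this explicit. The two constants have the form
$$
\cH=\int\min_{V}\Phi(\omega,V)\,\frac{d\omega}{2\pi},\qquad
\cH_0=\min_{V}\int\Phi(\omega,V)\,\frac{d\omega}{2\pi},
$$
where $V$ runs over the noise covariances allowed by the uncertainty principle. Theorem \ref{th.two} shows that the supremum of $\cH_0/\cH$ is $\sqrt2$, which is a factor two in the number of systems.

Section \ref{sec.tracking} contains the model, a discussion of earlier work and the localization step. The two bounds are defined in section \ref{sec.bound}. We construct the tracker in section \ref{sec.field} and prove its optimality in section \ref{sec.opt}. Section \ref{sec.memory} gives the closed formulas. Two longer arguments are placed in the appendices.

\section{State tracking}\label{sec.tracking}

Filtering a classical signal from quantum carriers is an old problem. Baras, Harger and Park \cite{BHP} optimized linear filters based on a separate measurement at each step. Belavkin \cite{Belavkin} obtained a quantum version of the Kalman--Bucy filter \cite{KB}, based on heterodyne detection, for a Gaussian amplitude in quantum white noise. The tracking of a diffusing optical phase was analyzed by Berry and Wiseman \cite{BW}, and an algorithm for tracking a whole density matrix was tested experimentally in \cite{Rambach}.

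General lower bounds have been derived from the quantum Fisher information, for waveforms by Tsang, Wiseman and Caves \cite{TWC}, and for tracking with noisy probes in \cite{AMK,Ultimate}. These are quantum counterparts of the Bobrovsky--Zakai bound \cite{BZ}. The quantum Fisher information does not account for the incompatibility of the measurements required by different parameters. Gardner et al.\ \cite{Gardner} do account for it, by applying the Holevo bound to each Fourier component of a waveform in a linear detector, but their estimate need not be produced in real time. Frequency dependent squeezing and readout are familiar from gravitational wave detection \cite{Kimble}. For constant states, Tsang \cite{Tsang} has recently proposed a coupling to bosonic ancillas which approaches the Holevo bound of a general model. To our knowledge, the exact limit for causal tracking of several incompatible parameters has not been determined before.

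\subsection{The model}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and lists of matrices. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. Throughout,
$$\ve:=n^{-1/2}.$$

Let $\cK$ be a compact set of $d\times d$ density matrices, all of the same rank. The signal solves the It\^o equation
\begin{equation}\label{eq.sde}
d\rho_t=b(\rho_t)\,dt+\sum_{a=1}^qD_a(\rho_t)\,dB^a_t ,
\end{equation}
where $B$ is a standard Brownian motion and $\rho_0$ has an arbitrary law on $\cK$. The coefficients are $C^1$ maps on the Hermitian matrices, bounded together with their derivatives, and we assume that solutions starting in $\cK$ stay there. The diffusion may be degenerate. A spin precessing in a white noise magnetic field is an example.

The function $f$ is $C^2$ with values in $\RR^p$. If $f$ is the Bloch vector of a qubit, the loss in \eqref{eq.risk} is the square of the trace norm distance, as in \cite{GJK}.

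Let $\Pi_\rho$ be the projection onto the kernel of $\rho$. A Hermitian matrix $\Delta$ is {\it tangent} at $\rho$ if $\Tr\Delta=0$ and $\Pi_\rho\Delta\Pi_\rho=0$. The matrices $D_a(\rho)$ are automatically tangent (see Appendix \ref{app.lower}). The nonzero eigenvalues are bounded below on $\cK$, so for Hermitian $X$ and $\Delta$,
\begin{equation}\label{eq.tangent}
|\Tr(\Delta X)|^2\le C|\Delta|^2\,\Tr(\rho X^2)\qquad\text{whenever }\Pi_\rho\Delta\Pi_\rho=0 .
\end{equation}

Given the signal, the systems are in the product state $\bigotimes_k\rho_{k/n}$. A {\it tracker} has a quantum memory of arbitrary size. At step $k$ it applies an instrument to the memory and the $k$-th system, which yields $\hat\theta_k$ and a new state of the memory. This allows any adaptivity and any joint operation on the systems received so far.

A sequence of trackers has {\it short memory} if $\{1,\dots,n\}$ is divided into fixed intervals of length at most $\ell_n=o(\sqrt n)$, and the memory holds only classical data at the end of each interval. Within an interval there is no restriction.

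\subsection{Localizing a moving state}

As in \cite{GJK}, a small part of the sample is spent on a rough estimate. Here the rough estimate has to be kept up to date.

\begin{lemma}\label{lem.rough}
Let $N\ge2$. By measuring separately the systems whose index is a multiple of $N$, one obtains causal estimators $\tilde\rho_k\in\cK$ such that
$$
\E\,|\tilde\rho_k-\rho_{k/n}|^4\le C_N\min(k,\sqrt n)^{-2}.
$$
\end{lemma}

\begin{proof}
A fixed informationally complete measurement gives a bounded unbiased estimate of the state of each measured system. Average these estimates over the last $m=\min(k,\lceil\sqrt n\rceil)$ steps; the claim is trivial if $m<N$. Given the signal they are independent, so the fourth central moment of the average is $O(N^2/m^2)$. The displacement of the signal during these steps has fourth moment $O(m^2/n^2)$. Passing to a nearest point of $\cK$ at most doubles the error.
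\end{proof}

\section{The causal Holevo bound}\label{sec.bound}

\subsection{Definitions}

Fix $\rho\in\cK$ and write $D_a=D_a(\rho)$. For a column $X=(X_i)$ of $d\times d$ matrices, not necessarily Hermitian, define
$$
D[X]_{ia}=\Tr(D_aX_i),\qquad Z(X)_{ij}=\Tr(\rho X_iX_j^*),\qquad Z'(X)_{ij}=\Tr(\rho X_j^*X_i).
$$
We add a subscript when the state is not $\rho$. Put
\begin{equation}\label{eq.h}
\hh(X):=\min\{\Tr S:\ S\ge Z(X),\ S\ge Z'(X)\}
=\tfrac12\Tr(Z+Z')+\tfrac12\|Z-Z'\|_1 .
\end{equation}
For Hermitian $X$ this is Holevo's function $\Tr Z+\|\im Z\|_1$. The first expression shows that $\hh$ is convex. Hence $\sqrt\hh$ is a seminorm, and $\hh(X)\le2|X|^2$. Centering $X$, that is subtracting $\Tr(\rho X)\mathbf 1$, leaves $D[X]$ unchanged and decreases $Z$ and $Z'$.

The gradient $\nabla f(\rho)$ is a column of $p$ Hermitian matrices, and $\Lambda:=D[\nabla f]$ is the diffusion coefficient of $f(\rho_t)$. A {\it kernel} is a square integrable function $X(u)$, $u\ge0$, whose values are columns of $p$ Hermitian matrices. We set $X(u)=0$ for $u<0$ and write $\hat X(\omega)=\int e^{-i\omega u}X(u)du$. The causal Holevo bound is
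\begin{equation}\label{eq.H}
\cH(\rho):=\inf_XJ(X),\qquad
J(X):=\int_0^\infty|\beta_X(u)|^2du+\int_\RR\hh(\hat X(\omega))\frac{d\omega}{2\pi},
\end{equation}
where
$$
\beta_X(u):=\Lambda-\int_0^uD[X(v)]\,dv .
$$
One may think of $\ve X(u)$ as the contribution to the present estimate of the system which arrived $u\sqrt n$ steps ago. The first term of $J$ is the error due to lag. The second is the variance, including the noise needed to make all the estimates commute.

For short memory the relevant set is
$$
\cF_\rho:=\{D[Y]^TD[Y]:\ Y\text{ a finite Hermitian column},\ Z(Y)\le\mathbf 1\}.
$$
It plays the role of the set of Fisher information matrices per system of joint measurements, and the usual Holevo bound is the minimum of $\Tr(\Lambda F^{-1}\Lambda^T)$ over it; compare \cite{GG}. We define
\begin{equation}\label{eq.H0}
\cH_0(\rho):=\min_{F\in\cF_\rho}\Tr(\Lambda F^{-1/2}\Lambda^T).
\end{equation}
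For singular $F$ the trace means its limit along $F+\eta\mathbf 1$ as $\eta\downarrow0$.

The constraint $Z(Y)\le\mathbf 1$ says that $\sum_\alpha|\Tr\rho Y_\alpha A^*|^2\le\Tr\rho AA^*$ for all $A$. Both this constraint and $F$ are linear in the positive real tensor $\sum_\alpha Y_\alpha\otimes Y_\alpha$. We may assume $\Pi_\rho Y_\alpha\Pi_\rho=0$, and then the tensor is bounded uniformly on $\cK$. It follows that $\cF_\rho$ is convex and that $\{(\rho,F):F\in\cF_\rho\}$ is compact.

If $F=C^TC$ with $C$ real, then
\begin{align}
\Tr(\Lambda F^{-1/2}\Lambda^T)
&=\inf\Big\{\int_0^\infty(|\beta|^2+|\kappa|^2):\ \beta(0)=\Lambda,\ \beta'=-\kappa C\Big\}\label{eq.primal}\\
&=\sup_G\Big\{2\langle\Lambda,G(0)\rangle-\int_0^\infty\big(|G'|^2+\Tr GFG^T\big)\Big\},\label{eq.dual}
\end{align}
where $G$ is a smooth real $p\times q$ matrix function of compact support in $[0,\infty)$. Indeed, the singular value decomposition of $C$ reduces both identities to the scalar formula $\inf\int_0^\infty(g'^2+c^2g^2)=c\,g(0)^2$. By \eqref{eq.dual} the trace is convex in $F$ and lower semicontinuous in $(\Lambda,F)$. So the minimum in \eqref{eq.H0} exists, and $\cH_0$ is lower semicontinuous.

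\subsection{First properties}

Let $L_a$ be the symmetric logarithmic derivatives, $D_a=(\rho L_a+L_a\rho)/2$, and let $F_Q=\re Z(L)$ be the quantum Fisher information. The bound which it gives is $\cH_Q:=\Tr(\Lambda F_Q^{-1/2}\Lambda^T)$.

\begin{lemma}\label{lem.compare}
$\cH_Q\le\cH\le\cH_0\le\sqrt2\,\cH_Q$.
\end{lemma}

\begin{proof}
We invert $F_Q$ on its range. For a kernel $X$ put $\kappa=D[X]F_Q^{-1/2}$. Then $D[X]=\kappa F_Q^{1/2}$, and $|\kappa|^2\le\Tr Z(X)$ by Bessel's inequality. Dropping the trace norm in \eqref{eq.h} and using Plancherel's theorem and \eqref{eq.primal}, we get $J(X)\ge\cH_Q$.

If $Y$ is Hermitian and $Z(Y)\le\mathbf 1$, then $Z'(Y)=\overline{Z(Y)}\le\mathbf 1$. For a kernel $X=\kappa Y$ with $\kappa$ real this gives $\hh(\hat X)\le|\hat\kappa|^2$, and \eqref{eq.primal} yields $\cH\le\cH_0$.

Finally $Y=(2F_Q)^{-1/2}L$ satisfies $Z(Y)\le2\re Z(Y)\le\mathbf 1$, so $F_Q/2\in\cF_\rho$.
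\end{proof}

The tracker must choose its kernel from a rough estimate of the state. A {\it regular family} is a kernel $X^\rho(u)$ which is jointly continuous on $\cK\times[0,\infty)$, vanishes for $u$ beyond some $L$, and satisfies $\int X^\rho du=\nabla f(\rho)$. Its cost $J_\rho(X^\rho)$ is continuous in $\rho$. We call the family {\it factorized} if $X^\rho=\kappa^\rho Y$, where $Y$ is a fixed Hermitian column and $\kappa^\rho(u)$ is real, jointly continuous and zero for $u\ge L$. Such a family has a second continuous cost,
$$
J^0_\rho:=\int|\beta_{X^\rho}|^2du+\|Z_\rho(Y)\|\int|\kappa^\rho|^2du .
$$

\begin{lemma}\label{lem.regular}
The function $\cH$ is the pointwise infimum of the costs $J$ of countably many regular families. The function $\cH_0$ is the pointwise infimum of the costs $J^0$ of countably many factorized regular families.
\end{lemma}

\begin{proof}
Fix $\rho$ and a kernel $X$ with $J(X)<\infty$. Let $D^{-1}$ be a linear right inverse of $X\mapsto D[X]$, defined on its range. Then $\beta_X$ lies in the Sobolev space $H^1$, and $X=-D^{-1}\beta_X'+X_0$ with $D[X_0]=0$.

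Approximate $\beta_X$ in $H^1$ by a smooth function of compact support with the same initial value and with values in the range of $D$. Approximate $X_0$ in $L^2$ by a continuous function of compact support with values in $\ker D$ and integral $\nabla f-D^{-1}\Lambda$. The integral can be prescribed because a long flat bump has small $L^2$ norm. We obtain a continuous kernel $X'$ of compact support and integral $\nabla f(\rho)$, such that $X'$ and $\beta_{X'}$ are as close as we like to $X$ and $\beta_X$ in $L^2$. If $\chi$ is a continuous bump of integral one, then
$$X^{\rho'}=X'+\chi\cdot(\nabla f(\rho')-\nabla f(\rho))$$
is a regular family whose cost at $\rho$ is close to $J(X)$.

By \eqref{eq.primal} we always have $J^0\ge\cH_0$, and there are pairs $(\kappa,Y)$ with cost close to $\cH_0(\rho)$. Append to $Y$ a small multiple of a basis of the Hermitian matrices, and append zero columns to $\kappa$. This hardly changes the cost, and there is now a linear map $\lambda$ with $X=\lambda(X)Y$ for all $X$. Apply the preceding construction to $X=\kappa Y$. Take a continuous $\kappa'$ of compact support close to $\kappa$, and put $\kappa^{\rho'}=\kappa'+\lambda(X^{\rho'}-\kappa'Y)$. This is a factorized family with cost close to $\cH_0(\rho)$ at $\rho$.

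Finally, on a compact metric space an infimum of continuous functions is the infimum of a countable subfamily.
\end{proof}

\section{Coupling to the field}\label{sec.field}

\subsection{Joint measurement of collective observables}

We use a multimode version of the Arthurs--Kelly measurement \cite{AK}. Consider $m\le T/\ve$ systems in a state $\rho_1\otimes\dots\otimes\rho_m$, and a reference state $\tilde\rho$. For the $k$-th system let $X_k=(X_{\alpha k})_{\alpha\le M}$ be a Hermitian column with $\|X_{\alpha k}\|\le c$. Put
$$
Z=\ve\sum_kZ_{\tilde\rho}(X_k),\qquad\Omega=\im Z,\qquad\mu=\sqrt\ve\sum_k\Tr(\rho_kX_k),
$$
and $\abs\Omega=(\Omega^T\Omega)^{1/2}$.

Take $M$ field modes with quadratures $[{\bf Q}_\alpha,{\bf P}_\gamma]=i\delta_{\alpha\gamma}$. For $\eta>0$, prepare them in the centered squeezed state with real Gaussian wave function and ${\bf Q}$-covariance
$$\Gamma=\tfrac12(\abs\Omega+\eta\mathbf 1).$$
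When the $k$-th system arrives we apply $e^{-iH_k}$, where
$$H_k=\sqrt\ve\sum_\alpha X_{\alpha k}\otimes{\bf P}_\alpha ,$$
and discard the system. We measure ${\bf Q}_\alpha$ by homodyne detection as soon as the last system with $X_{\alpha k}\ne0$ has passed. Since ${\bf Q}_\alpha$ commutes with the remaining interactions, the results $y=(y_\alpha)$ have the same law as if all modes were measured at the end.

\begin{lemma}\label{lem.pointer}
With $\tau=\sqrt\ve+\max_k|\rho_k-\tilde\rho|$ and $C=C(d,M,T,c,\eta)$,
$$
|\E y-\mu|\le C\tau,\qquad
\E(y-\mu)(y-\mu)^T\le\re Z+\abs\Omega+(\eta+C\tau)\mathbf 1 .
$$
\end{lemma}

\begin{proof}
The $H_k$ commute with each other. Let $U=\prod_ke^{-iH_k}$. In the momentum representation ${\bf Q}_\alpha=i\partial_\alpha$, so
\begin{align*}
U^*{\bf Q}_\alpha U&={\bf Q}_\alpha+\sqrt\ve\sum_k\int_0^1e^{isH_k}X_{\alpha k}e^{-isH_k}ds\\
&={\bf Q}_\alpha+\sqrt\ve\sum_kX_{\alpha k}
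+\sum_\gamma{\bf P}_\gamma\,\frac{i\ve}2\sum_k[X_{\gamma k},X_{\alpha k}]+O(\sqrt\ve\,|{\bf P}|^2).
\end{align*}
The coefficient of ${\bf P}_\gamma$ has mean $\Omega_{\alpha\gamma}+O(\tau)$ and variance $O(\ve)$. The moments of ${\bf P}$ are bounded in terms of $\eta$. Thus, up to an error $O(\tau)$ in the mean square norm of the initial state,
$$
U^*{\bf Q}U=({\bf Q}+\Omega{\bf P})+\sqrt\ve\sum_kX_k .
$$
The two terms are independent. The second has mean $\mu$ and symmetrized covariance at most $\re Z+O(\tau)$. The first has mean zero. As $\Omega$ commutes with $\Gamma$, its symmetrized covariance is $\Gamma+\frac14\Omega\Gamma^{-1}\Omega^T\le\abs\Omega+\eta\mathbf 1$.
\end{proof}

\subsection{The tracker}

Fix finitely many regular families, all supported in $[0,L]$, an integer $N$, and numbers $\delta,\eta>0$ and $T>L$. We may take $L$ and $T$ to be multiples of $\delta$. Every $N$-th system is reserved for Lemma \ref{lem.rough}. The stream is divided into windows of $m=\lfloor T/\ve\rfloor$ systems. In the first window, and in the last incomplete one, we announce $f(\tilde\rho_k)$.

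In any other window we use a local time $u\in[0,T]$, in which the $k$-th system of the window arrives at $u=k\ve$. Let $\tilde\rho$ be the rough estimate at $u=0$. Let $X=X^{\tilde\rho}$ come from the family with the smallest cost at $\tilde\rho$. To each time $t_j=L+j\delta<T$, $j\ge0$, we assign $p$ field modes, coupled to the $k$-th system through
\begin{equation}\label{eq.coupling}
X_{jk}=w_kX(t_j-k\ve).
\end{equation}
Here $w_k=0$ for the reserved systems and $w_k=N/(N-1)$ for the others. Since $X$ vanishes for negative arguments, the result $y_j$ is available at time $t_j$. During $[t_j,t_j+\delta)$ we announce
\begin{equation}\label{eq.estimator}
\hat\theta=f(\tilde\rho)+\sqrt\ve\,(y_j-\tilde\mu_j),\qquad\tilde\mu_j=\sqrt\ve\sum_k\Tr(\tilde\rho X_{jk}).
\end{equation}
Before time $L$ we announce the value of $f$ at the current rough estimate. The modes can be seen as consecutive time slots of a beam. Those which have not yet been detected form the quantum memory.

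\begin{theorem}\label{th.upper}
There are trackers with $\limsup\sqrt nR_n\le\E\int_0^1\cH(\rho_t)dt$. There are short memory trackers with $\limsup\sqrt nR_n\le\E\int_0^1\cH_0(\rho_t)dt$.
\end{theorem}

\begin{proof}
We first let $n\to\infty$ with all other parameters fixed. Random errors denoted by $o(1)$ tend to zero in mean square, uniformly over the windows. By Lemma \ref{lem.rough}, the steps at which a rough estimate is announced contribute at most $C_NL/T+o(1)$ to $\sqrt nR_n$.

Consider a window, write $\rho(u)$ for the signal in local time, and put $x(u)=\ve^{-1/2}(\rho(u)-\tilde\rho)$. By Lemma \ref{lem.rough} and \eqref{eq.sde}, $\sup_u|x(u)|$ has bounded fourth moment, and
$$
x(u)=x(0)+\sum_aD_a(\tilde\rho)\,\tilde B^a_u+o(1),
$$
where $\tilde B$ is a standard Brownian motion independent of $\tilde\rho$. At a time $u\in[t_j,t_j+\delta)$ the rescaled error $\ve^{-1/2}(\hat\theta-f(\rho(u)))$ is the sum of $y_j-\mu_j$ and of the lag
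$$
\mu_j-\tilde\mu_j-\ve^{-1/2}\big(f(\rho(u))-f(\tilde\rho)\big)
=\int_0^L\Tr\big(X(v)\,[x(t_j-v)-x(u)]\big)dv+o(1).
$$
Here we used Taylor's formula, the identity $\int X=\nabla f(\tilde\rho)$, and the fact that the periodic weights $w_k$ have mean one. The initial error $x(0)$ cancels. What remains is a Wiener integral, whose mean square given $\tilde\rho$ is $\int|\beta_X|^2+(u-t_j)|\Lambda|^2$, with $\beta_X$ and $\Lambda$ taken at $\tilde\rho$.

We apply Lemma \ref{lem.pointer} conditionally on the signal and on $\tilde\rho$. The cross term between the lag and $y_j-\mu_j$ tends to zero. The matrix $Z$ converges, uniformly in $\tilde\rho$, to $\frac N{N-1}\zeta$. By Plancherel's theorem the $p\times p$ blocks of $\zeta$ and of its complex conjugate are
$$
\zeta_{jl}=\int e^{i\omega(t_j-t_l)}Z_{\tilde\rho}(\hat X(\omega))\frac{d\omega}{2\pi},\qquad
\overline{\zeta_{jl}}=\int e^{i\omega(t_j-t_l)}Z'_{\tilde\rho}(\hat X(\omega))\frac{d\omega}{2\pi}.
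$$
If there are $\nu$ times $t_j$, the matrix $(e^{i\omega(t_j-t_l)})_{jl}$ has trace and trace norm $\nu$. The triangle inequality gives
$$
\frac1\nu\big(\Tr\zeta+\|\im\zeta\|_1\big)\le\int\hh_{\tilde\rho}(\hat X(\omega))\frac{d\omega}{2\pi}.
$$
Let $J_*(\rho)$ be the smallest cost among the chosen families. It is continuous, so summing over the windows we obtain
\begin{equation}\label{eq.upper}
\limsup\sqrt nR_n\le\frac N{N-1}\,\E\int_0^1J_*(\rho_t)dt+C\delta+p\eta+C_NL/T .
\end{equation}
By Lemma \ref{lem.regular} and monotone convergence, we can choose the families so that the expectation is close to $\E\int\cH(\rho_t)dt$. We then choose $N,\delta,T,\eta$ in this order. A diagonal sequence proves the first claim.

For the second claim we use factorized families and the cost $J^0$. Divide the window into slots of length $\delta$. To each time $t_j$ and each slot $I$ preceding it we assign $p$ modes, coupled as in \eqref{eq.coupling} but only to the systems in $I$. In \eqref{eq.estimator}, $y_j$ is now the sum of the results over $I$, so the lag is unchanged.

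The matrix $Z$ is a direct sum of blocks $Z_I$. The field state is therefore a product over slots, and the modes of each slot can be prepared at its beginning and measured at its end. Moreover $Z_I$ is dominated by the real matrix with blocks
$$
\|Z_{\tilde\rho}(Y)\|\;\ve\sum_{k\in I}w_k^2\,\kappa(t_j-k\ve)\kappa(t_l-k\ve)^T .
$$
The trace of this matrix bounds $\Tr Z_I+\|\im Z_I\|_1$. Summing over $I$ gives \eqref{eq.upper} with $J^0$ in place of $J$ and $p\eta T/\delta$ in place of $p\eta$. A slot contains at most $\delta\sqrt n+1$ systems, and $\delta\to0$ along the diagonal sequence.
\end{proof}

\section{Asymptotic optimality of the tracker}\label{sec.opt}

The tracker just constructed uses only Gaussian ancillas, linear couplings and homodyne detection after the localization step. No other strategy does better.

\begin{theorem}\label{th.main}
For the model of section \ref{sec.tracking},
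$$
\lim_{n\to\infty}\sqrt n\,\inf R_n=\E\int_0^1\cH(\rho_t)\,dt ,
$$
where the infimum is over all trackers. Every sequence of trackers with short memory satisfies
$$
\liminf_{n\to\infty}\sqrt n\,R_n\ge\E\int_0^1\cH_0(\rho_t)\,dt ,
$$
and there is such a sequence for which $\sqrt nR_n$ converges to the right side.
\end{theorem}

The lower bounds rest on a statement about a single window, which is proved in Appendix \ref{app.lower}.

\begin{lemma}\label{lem.local}
Suppose that for each $n$ the signal starts at a deterministic point $\rho^{(n)}\in\cK$, with $\rho^{(n)}\to\rho$. For a sequence of trackers let
$$
r_{n,T}=\frac{\sqrt n}m\sum_{j=1}^m\E|\hat\theta_j-f(\rho_{j/n})|^2,\qquad m=\lfloor T/\ve\rfloor .
$$
Then $\liminf_{T\to\infty}\liminf_{n\to\infty}r_{n,T}\ge\cH(\rho)$. For trackers with short memory the same holds with $\cH_0(\rho)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th.main}]
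The upper bounds are Theorem \ref{th.upper}. For $t<1$ consider the $m$ steps which follow step $\lfloor nt\rfloor$. Let $r_{n,T}(t)$ be $\sqrt n$ times their average risk, conditional on the signal up to time $\lfloor nt\rfloor/n$. We set it to zero if these steps go beyond $n$. Each step belongs to at most $m$ such windows, so
$$\sqrt nR_n\ge\E\int_0^1r_{n,T}(t)\,dt .$$
Given its past, the signal is a solution of \eqref{eq.sde} started at $\rho_{\lfloor nt\rfloor/n}$, and this point converges to $\rho_t$. The earlier systems only determine the state of the memory at the start of the window. So Lemma \ref{lem.local} applies for each path and each $t<1$. Fatou's lemma, first in $n$ and then in integer $T$, finishes the proof.
\end{proof}

\section{The value of quantum memory}\label{sec.memory}

The closed formulas come from the Wiener filter for a Brownian signal in colored noise. For a matrix $V\ge0$ put
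\begin{equation}\label{eq.Phi}
\Phi(\omega,V):=\frac{\log\det(\mathbf 1+\omega^2V)}{\omega^2},\qquad\text{so that}\quad
\int\Phi(\omega,V)\frac{d\omega}{2\pi}=\Tr V^{1/2}.
\end{equation}
For a real square matrix function $K$ on $[0,\infty)$ let
$$
E_K(\omega,V):=\omega^{-2}|\mathbf 1-\hat K(\omega)|^2+\Tr\big(\hat K(\omega)V\hat K(\omega)^*\big).
$$
The first term is the squared norm of the Fourier transform of $\mathbf 1-\int_0^uK$.

\begin{lemma}\label{lem.wiener}
(i) If $K$ is continuous with compact support and $\int K=\mathbf 1$, there is an integrable function $\psi$ with $\int\psi\ge0$ such that $E_K(\omega,V)\ge\Phi(\omega,V)+\psi(\omega)$ for almost every $\omega$ and all $V\ge0$.

(ii) Let $V(\omega)$ be a real symmetric matrix polynomial in $1/(1+\omega^2)$, uniformly positive definite. Then there is a real, exponentially decaying $K$ with $\int K=\mathbf 1$ and $\int E_K(\omega,V(\omega))d\omega=\int\Phi(\omega,V(\omega))d\omega$.
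\end{lemma}

Error formulas of this type are classical \cite{Snyders}, and the inequality for $\psi$ is a form of the complementary sensitivity integral of control theory \cite{Middleton}. A proof is included in Appendix \ref{app.wiener}.

\subsection{Qubits}

Let $\rho$ have Bloch vector $(0,0,r)$ with $0\le r\le1$. Suppose that at $\rho$ the three components diffuse independently and are weighted by $g_a>0$:
$$D_a=s_a\sigma_a/2,\qquad\nabla f_a=\sqrt{g_a}\,\sigma_a .$$
Here $s_1,s_2>0$ and $s_3\ge0$, with $s_3=0$ if $r=1$. Define
$$
\Psi(\omega,\gamma)=\frac{g_1s_1^2}{\omega^2}\log\Big(1+\frac{\omega^2(1+r\gamma)}{s_1^2}\Big)
+\frac{g_2s_2^2}{\omega^2}\log\Big(1+\frac{\omega^2(1+r/\gamma)}{s_2^2}\Big).
$$
The parameter $\gamma>0$ describes how the added noise is shared between $\sigma_1$ and $\sigma_2$. Heterodyne detection corresponds to $\gamma=1$.

\begin{theorem}\label{th.qubit}
In this situation
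\begin{align*}
\cH&=g_3s_3\sqrt{1-r^2}+\int\min_{\gamma>0}\Psi(\omega,\gamma)\frac{d\omega}{2\pi},\\
\cH_0&=g_3s_3\sqrt{1-r^2}+\min_{\gamma>0}\int\Psi(\omega,\gamma)\frac{d\omega}{2\pi},
\end{align*}
and the last integral equals $g_1s_1\sqrt{1+r\gamma}+g_2s_2\sqrt{1+r/\gamma}$. If $r>0$, then $\cH=\cH_0$ if and only if
\begin{equation}\label{eq.criterion}
\frac{s_1^2}{s_2^2}=\frac{1+r\sqrt{g_2/g_1}}{1+r\sqrt{g_1/g_2}} .
\end{equation}
\end{theorem}

\begin{proof}
The centered Pauli matrices $\tilde\sigma=(\sigma_1,\sigma_2,\sigma_3-r)^T$ have
$$
Z_0:=Z(\tilde\sigma)=\begin{pmatrix}1&ir&0\\-ir&1&0\\0&0&1-r^2\end{pmatrix}.
$$
A centered kernel has the form $X_i=\sqrt{g_i}\,(K\tilde\sigma)_i$ with $K$ real. Conjugation by a diagonal matrix of signs sends $Z_0$ to $Z_0$ or $\overline{Z_0}$, so conjugating $K$ by such a matrix does not change $J$. By convexity we may replace $K$ by its diagonal $(K_1,K_2,K_3)$. Then
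$$
\hh(\hat X)=g_1|\hat K_1|^2+g_2|\hat K_2|^2+2r\sqrt{g_1g_2}\,|\hat K_1\hat K_2|+g_3(1-r^2)|\hat K_3|^2 .
$$
The third component decouples, and its infimum is $g_3s_3\sqrt{1-r^2}$. Since $2ab=\inf_\gamma(\gamma a^2+b^2/\gamma)$ for $a,b\ge0$, the rest of $J$ is
$$
\int\inf_\gamma\Big[g_1s_1^2\,E_{K_1}\Big(\omega,\frac{1+r\gamma}{s_1^2}\Big)
+g_2s_2^2\,E_{K_2}\Big(\omega,\frac{1+r/\gamma}{s_2^2}\Big)\Big]\frac{d\omega}{2\pi}.
$$
Lemma \ref{lem.regular} and Lemma \ref{lem.wiener}(i) now give the lower bound on $\cH$.

If $r=0$ the value of $\gamma$ is irrelevant and we take $\gamma=1$. If $r>0$, the minimizer $\gamma(\omega)$ of $\Psi$ is the unique positive root of the quadratic equation
\begin{equation}\label{eq.gamma}
g_1\Big[\gamma^2+\frac{\omega^2(\gamma^2+r\gamma)}{s_2^2}\Big]=g_2\Big[1+\frac{\omega^2(1+r\gamma)}{s_1^2}\Big].
\end{equation}
It is a positive continuous function of $1/(1+\omega^2)\in[0,1]$. Approximating it uniformly by polynomials and using Lemma \ref{lem.wiener}(ii) gives the matching upper bound.

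For $\cH_0$ it suffices to take $Y=C\tilde\sigma$ with $CZ_0C^T\le\mathbf 1$. The same averaging over signs allows us to assume that $C^TC=\mathrm{diag}(1/v_a)$ with $v_a\in(0,\infty]$. The constraint becomes $\mathrm{diag}(v_a)\ge Z_0$, and the function to be minimized is $\sum_ag_as_a\sqrt{v_a}$. The minimal solutions of the constraint are $v=(1+r\gamma,1+r/\gamma,1-r^2)$. Together with \eqref{eq.Phi} this gives the formula for $\cH_0$.

For $r>0$ the two bounds agree exactly when $\gamma(\omega)$ is constant. Comparing the coefficients of $1$ and $\omega^2$ in \eqref{eq.gamma}, this means that $\gamma=\sqrt{g_2/g_1}$ and that \eqref{eq.criterion} holds.
\end{proof}

{\bf Remark.} For the trace norm loss all $g_a$ equal one, and $\gamma(0)=1$. The heterodyne measurement of \cite{GJK} is thus the zero frequency limit of the optimal measurement. It is optimal at every frequency when $s_1=s_2$, and then $\cH=2s_1\sqrt{1+r}+s_3\sqrt{1-r^2}$. When $r>0$ and $s_1\ne s_2$ we have $\cH<\cH_0$.

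\begin{theorem}\label{th.two}
The ratio of the two constants in Theorem \ref{th.main} is at most $\sqrt2$, and it comes arbitrarily close to $\sqrt2$ for suitable signals with values in the pure qubit states. Thus for every $c<2$ there is a pure qubit tracking problem in which short memory trackers receiving $cn$ systems are asymptotically worse than the optimal tracker receiving $n$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem.compare}. For sharpness take $r=1$, $s_3=0$, and $g_a=1/s_a$ for $a=1,2$. By Theorem \ref{th.qubit},
$$\cH_0=\min_\gamma\big(\sqrt{1+\gamma}+\sqrt{1+1/\gamma}\,\big)=2\sqrt2 .$$
The kernels $K_a(u)=s_ae^{-s_au}$ give
$$
\cH\le2+\frac1\pi\int\frac{\sqrt{s_1s_2}\;d\omega}{\sqrt{(s_1^2+\omega^2)(s_2^2+\omega^2)}}
=2+O\Big(\sqrt{\frac{s_2}{s_1}}\log\frac{s_1}{s_2}\Big),
$$
which tends to $2$ as $s_2/s_1\to0$.

To obtain a signal, fix such $s_1,s_2$ and the corresponding linear $f$. Let $\rho_t=U_t\rho U_t^*$, where $U_0=\mathbf 1$ and, in the Stratonovich sense,
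$$
dU_t=-\tfrac{i\lambda}2\,(s_1\sigma_2\circ dB^1_t-s_2\sigma_1\circ dB^2_t)\,U_t .
$$
At $\rho$ we have $D_a=\lambda s_a\sigma_a/2$. At every state both bounds are proportional to $\lambda$, as one sees by replacing $X(u)$ with $\lambda X(\lambda u)$ in \eqref{eq.H} and directly from \eqref{eq.H0}. As $\lambda\to0$ the path converges uniformly to $\rho$ in probability. Now $\cH_0$ is lower semicontinuous, while $\cH$ is bounded and upper semicontinuous by Lemma \ref{lem.regular}. Hence the lower limit of the ratio of the two constants is at least $\cH_0(\rho)/\cH(\rho)$.
\end{proof}

For a constant pure state, separate measurements already attain the Holevo bound \cite{Matsumoto}. The gain in Theorem \ref{th.two} is therefore due entirely to the motion of the state.

\subsection{Arbitrary dimension}

Suppose that $D_1,\dots,D_q$ form a basis of the tangent space at $\rho$, so that the state moves in all directions compatible with its rank. Suppose also that $\Lambda^T\Lambda=\mathbf 1$, which means that errors are measured in the metric of the diffusion. Let $X^0$ be a centered Hermitian column with $D[X^0]=\mathbf 1$. Put $Z_0=Z(X^0)$, and let $\mathcal V$ be the set of real symmetric matrices $V\ge Z_0$.

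\begin{theorem}\label{th.logdet}
Under these assumptions
$$
\cH=\int\min_{V\in\mathcal V}\frac{\log\det(\mathbf 1+\omega^2V)}{\omega^2}\,\frac{d\omega}{2\pi},\qquad
\cH_0=\min_{V\in\mathcal V}\Tr V^{1/2}.
$$
\end{theorem}

\begin{proof}
Replacing $X$ by $\Lambda^TX$ reduces the problem to $\Lambda=\mathbf 1$. A centered Hermitian column $X$ equals $D[X]X^0$ up to matrices supported on $\ker\rho$, which affect none of $D$, $Z$, $Z'$. So we may take $Y=CX^0$ in the definition of $\cF_\rho$. The invertible elements of $\cF_\rho$ are then the inverses of the elements of $\mathcal V$, which gives $\cH_0$.

In the same way we may take $X=KX^0$, with $K$ as in Lemma \ref{lem.wiener}(i). Then $\hat K(\omega)$ is invertible for almost every $\omega$. By \eqref{eq.h}, $\hh(\hat X)=\Tr\hat KV\hat K^*$ for a Hermitian $V$ which dominates $Z_0$ and $\overline{Z_0}$; in particular $V\ge\re Z_0>0$. The harmonic mean of $V$ and $\overline V$ belongs to $\mathcal V$. Passing to it does not increase $\Phi$, because
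$$\Phi(\omega,V)=\omega^{-2}\int_0^{\omega^2}\Tr(V^{-1}+t)^{-1}dt$$
is convex in $V^{-1}$. Lemma \ref{lem.wiener}(i) gives the lower bound.

Conversely, take a dense sequence $V_i$ in $\mathcal V$. The functions $\min_{i\le l}\Phi(\omega,V_i)$ decrease to $\min_{\mathcal V}\Phi(\omega,\cdot)$. For fixed $l$ the minimizer is an even measurable function of $\omega$. It is an almost everywhere limit of continuous functions of $1/(1+\omega^2)$ with values in the convex hull of $V_1,\dots,V_l$, and hence of Bernstein polynomials with values in this hull. For such a polynomial $V(\omega)$, the kernel of Lemma \ref{lem.wiener}(ii) satisfies $J(KX^0)\le\int\Phi(\omega,V(\omega))d\omega/2\pi$. Dominated convergence ends the proof.
\end{proof}

At $\omega=0$ the integrand is $\min_{\mathcal V}\Tr V$, the Holevo bound for a constant state. The two bounds of the theorem agree exactly when one matrix $V$ is optimal at all frequencies.

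\section{Conclusions}

We have found the asymptotic limit for following a diffusing quantum state in real time.

\begin{itemize}
\item[I] The optimal error is $n^{-1/2}$ times the average of the causal Holevo bound \eqref{eq.H} along the signal.
\item[II] It is attained by localizing the state, coupling the systems to a squeezed field and detecting the field as time passes.
\item[III] Without quantum memory over a number of systems of order $\sqrt n$, the limit is \eqref{eq.H0}. The difference can cost up to a factor two in the number of systems.
\end{itemize}

{\bf Remark.} The results are asymptotic, and we have not estimated the rate of convergence. The signal is classical and is not affected by the measurement. The assumption of constant rank enters the lower bound through \eqref{eq.tangent}, so signals which pass between pure and mixed states are not covered. Outside the cases of section \ref{sec.memory}, the bound $\cH$ is given only by its variational formula.

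\appendix

\section{Appendix: Proof of Lemma \ref{lem.local}}\label{app.lower}

We extract a linear kernel from an arbitrary tracker, by means of the Hoeffding projection and Gaussian integration by parts. We then apply Holevo's argument at each frequency.

Write $\rho_k$ for $\rho_{k/n}$ and put $e_j=\ve^{-1/2}(\hat\theta_j-f(\rho_j))$. The objects $D,Z,Z',\Lambda$ refer to the limit point $\rho$. Projecting onto a ball which contains $f(\cK)$, we may assume that the estimates are bounded. Fix $T$, and pass to a subsequence along which $r_{n,T}=\frac1m\sum_j\E|e_j|^2$ tends to its lower limit $r$. We may suppose that $r$ is finite. Constants $C$ may depend on $\rho$, but not on $n$ or $T$.

We use the Malliavin derivative $\MD$; see \cite[Sections 1.2 and 2.2]{Nualart}. One has $\MD_s^a\rho_t=0$ for $s>t$. For $t\ge s$ it solves the linearization of \eqref{eq.sde} with initial value $D_a(\rho_s)$. Since $m/n\to0$, it follows that
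\begin{equation}\label{eq.malliavin}
\sup_{s\le t\le m/n}\E|\MD^a_s\rho_t-D_a|^2\to0 .
\end{equation}
The chain rule, applied to smooth functions which vanish on the manifold of states of the given rank, shows that $\MD^a_s\rho_t$ is tangent at $\rho_t$. In the limit, $D_a$ is tangent at $\rho$.

\subsection{The linear part of a tracker}

The estimates are the outcome of a positive operator valued measure $M$ on the $m$ systems. Let $A_j=\int\hat\theta_j\,dM$. By causality $A_j$ acts only on the first $j$ systems. Given the signal, take the partial expectation of $A_j$ over all systems but the $k$-th, and center it in the state $\rho_k$. Call the result $A_{jk}$. It vanishes for $k>j$.

Let $g$ be a bounded complex function of the outcome and $A=\int g\,dM$. Then $\int|g|^2dM$ dominates both $AA^*$ and $A^*A$. In a product state, the centered one-system parts of $A$ are mutually orthogonal projections of $A$, for both orderings of the inner product. Bessel's inequality gives, for complex $c_j$,
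\begin{equation}\label{eq.hoeffding}
\Cov\Big(\sum_jc_j\hat\theta_j\,\Big|\,B\Big)\ge\sum_kZ_{\rho_k}\Big(\sum_jc_jA_{jk}\Big),
\end{equation}
and the same with $Z'$.

We now transport these operators to the fixed state $\rho$. For $\rho'\in\cK$ let
$$
W'=\rho'^{1/2}\rho^{-1/2}+\Pi_\rho,\qquad W(\rho')=W'/\max(1,\|W'\|),
$$
where $\rho^{-1/2}$ is zero on $\ker\rho$. The function $W$ is continuous, $W(\rho)=\mathbf 1$, and
$$
\|W\|\le1,\qquad W\rho W^*\le\rho',\qquad\Pi_{\rho'}WD_aW^*\Pi_{\rho'}=0 .
$$
The first two relations imply $Z(W^*XW)\le Z_{\rho'}(X)$, and likewise for $Z'$. Define the deterministic Hermitian columns
$$X_{jk}=\ve^{-1}\,\E\big[W(\rho_k)^*A_{jk}W(\rho_k)\big].$$
By \eqref{eq.hoeffding} and Jensen's inequality,
\begin{equation}\label{eq.noise}
\E\Cov\Big(\sum_jc_je_j\,\Big|\,B\Big)\ge\ve\sum_kZ\Big(\sum_jc_jX_{jk}\Big),
\end{equation}
and the same with $Z'$. In particular, by \eqref{eq.tangent},
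\begin{equation}\label{eq.apriori}
\ve\sum_k|D[X_{jk}]|^2\le C\,\E|e_j|^2 .
\end{equation}

Next consider the conditional mean $\bar e_j=\E(e_j|B)$, which is a $C^1$ function of $\rho_1,\dots,\rho_j$. For $(l-1)/n<s<l/n$ and $l\le j$,
$$
\sqrt\ve\,\MD^a_s\bar e_j=\sum_{k=l}^j\Tr(A_{jk}\,\MD^a_s\rho_k)-\Tr(\nabla f(\rho_j)\,\MD^a_s\rho_j).
$$
In the sum we replace $\MD^a_s\rho_k$ by $W(\rho_k)D_aW(\rho_k)^*$. The difference satisfies the condition in \eqref{eq.tangent} at $\rho_k$, and it tends to zero in mean square by \eqref{eq.malliavin}. By the Cauchy--Schwarz inequality and \eqref{eq.hoeffding}, the expected error is $o(1)(m\ve\,\E|e_j|^2)^{1/2}$.

Let $\xi_l=\sqrt n(B_{l/n}-B_{(l-1)/n})$. Integration by parts gives, uniformly in $l\le j$,
$$
\E(\bar e_j\xi_l^T)=-\sqrt\ve\,\Big(\beta_{jl}+o(1)\,(1+\E|e_j|^2)^{1/2}\Big),\qquad
\beta_{jl}:=\Lambda-\ve\sum_{k=l}^jD[X_{jk}].
$$
The $\xi_l$ are independent standard Gaussian vectors. Bessel's inequality therefore yields
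\begin{equation}\label{eq.split}
r+o(1)\ge\frac\ve m\sum_{l\le j}|\beta_{jl}|^2+\frac1m\sum_j\E\Tr\Cov(e_j|B).
\end{equation}
We also put $\beta_{j,j+1}=\Lambda$.

\subsection{Arbitrary trackers}

For $s\ge0$ average along the diagonals:
$$
\bar X_s=\frac1m\sum_{j=s+1}^mX_{j,j-s},\qquad\bar\beta_s=\frac1m\sum_{j=s+1}^m\beta_{j,j-s}.
$$
Let $X$ be the kernel equal to $\bar X_s$ on $[s\ve,(s+1)\ve)$.

Take $c_j=m^{-1/2}e^{-ij\phi}$ in \eqref{eq.noise}, and call the left side $S(\phi)$. Since $\sum|c_k|^2=1$, the Cauchy--Schwarz inequality gives
$$
S(\phi)\ge\ve Z\Big(\sum_{j,k}\overline{c_k}\,c_jX_{jk}\Big)=\ve Z\Big(\sum_se^{-is\phi}\bar X_s\Big).
$$
The same matrix $S(\phi)$ also dominates the corresponding expression with $Z'$. By Parseval's identity and \eqref{eq.h}, the second term of \eqref{eq.split} is
\begin{equation}\label{eq.second}
\int_{-\pi}^\pi\Tr S(\phi)\frac{d\phi}{2\pi}
\ge\ve\int_{-\pi}^\pi\hh\Big(\sum_se^{-is\phi}\bar X_s\Big)\frac{d\phi}{2\pi}
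=\int_\RR\hh(\hat X(\omega))\frac{d\omega}{2\pi}.
\end{equation}
The last equality holds because the indicator $\chi$ of $[0,\ve]$ satisfies $\sum_{z\in\mathbb Z}|\hat\chi(\omega+2\pi z/\ve)|^2=\ve^2$.

By convexity, the first term of \eqref{eq.split} is at least $\ve\sum_{s\ge0}|\bar\beta_s|^2$. The sequence $\bar\beta$ differs from the lag function of $X$ by a boundary term. With $\bar\beta_{-1}=\Lambda$,
$$
\bar\beta_{s-1}-\bar\beta_s=\ve D[\bar X_s]+\frac1m\beta_{s1},
$$
where the last term is present only for $1\le s\le m$. We correct for it by setting
$$\tilde X=X+(m\ve)^{-1}D^{-1}\beta_{s1}\quad\text{on }[s\ve,(s+1)\ve),\qquad1\le s\le m,$$
and $\tilde X=X$ elsewhere. Then $\beta_{\tilde X}$ is piecewise linear with $\beta_{\tilde X}(s\ve)=\bar\beta_{s-1}$, so
\begin{equation}\label{eq.first}
\int|\beta_{\tilde X}|^2du\le\ve|\Lambda|^2+\ve\sum_{s\ge0}|\bar\beta_s|^2 .
\end{equation}

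It remains to bound the correction. We have
$$|\beta_{jl}|^2-|\beta_{j,l+1}|^2\le2\langle\beta_{jl},\beta_{jl}-\beta_{j,l+1}\rangle\le\ve|\beta_{jl}|^2+\ve|D[X_{jl}]|^2 .$$
Summing over $l\le j$ and using \eqref{eq.apriori} and \eqref{eq.split}, we get $\frac1m\sum_j|\beta_{j1}|^2\le C(1+r)$ for large $n$. Hence $\int|\tilde X-X|^2du\le C(1+r)/T$. Since $\sqrt\hh$ is a seminorm, \eqref{eq.split}, \eqref{eq.second} and \eqref{eq.first} imply
$$
\sqrt{\cH(\rho)}\le\sqrt{J(\tilde X)}\le\sqrt{r+o(1)}+C\sqrt{(1+r)/T}.
$$
Letting $n\to\infty$ and then $T\to\infty$ proves the first claim.

\subsection{Trackers with short memory}

The window is divided into intervals $I$ with $\ve|I|\le\ve\ell_n\to0$. Condition the vector $e=(e_1,\dots,e_m)$ on $B$ and on all classical data produced up to the end of $I$. As $I$ advances this gives a martingale. Let $V_I$ be the covariance matrix of its increment over $I$. It is a real $mp\times mp$ matrix, and the second term of \eqref{eq.split} equals $\frac1m\sum_I\Tr V_I$.

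Given $B$ and the earlier data, the increment is a centered function of the outcome of a measurement on the systems in $I$. Only classical data are passed on, so up to an additive constant this function does not depend on the states of these systems. Its centered one-system parts, averaged over the earlier data, are therefore the operators $\ve^{-1/2}A_{jk}$ with $k\in I$. The proof of \eqref{eq.noise}, applied to this measurement, gives
$$
V_I\ge\ve\sum_{k\in I}Z(X_{\cdot k})\ge\ve|I|\,Z(X_I),\qquad X_I:=\frac1{|I|}\sum_{k\in I}X_{\cdot k},
$$
where $X_{\cdot k}$ is the column formed by $X_{1k},\dots,X_{mk}$. Adding an arbitrarily small multiple of the identity, we may assume that $V_I$ is invertible. As $V_I$ is real, the column $Y_I=(\ve|I|)^{1/2}V_I^{-1/2}X_I$ is Hermitian, and $Z(Y_I)\le\mathbf 1$. So $F_I=D[Y_I]^TD[Y_I]$ lies in $\cF_\rho$. For every real $mp\times q$ matrix $G_I$,
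\begin{equation}\label{eq.block}
2\ve|I|\,\langle D[X_I],G_I\rangle\le\Tr V_I+\ve|I|\Tr(G_IF_IG_I^T).
\end{equation}

Let $G$ be as in \eqref{eq.dual}, supported in $[0,L]$ with $L<T$, and put $G_{jk}=G((j-k)\ve)$. For $j\ge L/\ve$, summation by parts gives
\begin{align*}
2\langle\Lambda,G(0)\rangle
&=2\sum_{l\le j}\langle\beta_{jl},G_{jl}-G_{j,l-1}\rangle+2\ve\sum_{k\le j}\langle D[X_{jk}],G_{jk}\rangle\\
&\le\ve\sum_{l\le j}|\beta_{jl}|^2+\int|G'|^2+2\ve\sum_{k\le j}\langle D[X_{jk}],G_{jk}\rangle .
\end{align*}
Sum over $L/\ve\le j\le m$ and divide by $m$. For $k\in I$ replace $G_{jk}$ by $G_{j,\min I}$. The change is $O(\ve\ell_n)$, so by \eqref{eq.apriori} the total error is $o(1)$. Let $G_I$ have the blocks $G_{j,\min I}$ for $j\ge\max(\min I,L/\ve)$, and zero blocks otherwise. Since $X_{jk}=0$ for $k>j$, the last sum becomes $\frac1m\sum_I2\ve|I|\langle D[X_I],G_I\rangle$. From \eqref{eq.block} and \eqref{eq.split} we obtain, as $n\to\infty$,
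$$
r\ge2\Big(1-\frac LT\Big)\langle\Lambda,G(0)\rangle-\int|G'|^2-\max_{F\in\cF_\rho}\int\Tr GFG^T .
$$
Let $T\to\infty$ and take the supremum over $G$. The expression in \eqref{eq.dual} is concave in $G$ and affine in $F$, and $\cF_\rho$ is compact and convex. By the minimax theorem \cite{Sion} we may interchange the supremum over $G$ and the minimum over $F$. The result is $\cH_0(\rho)$. \qed

\section{Appendix: Proof of Lemma \ref{lem.wiener}}\label{app.wiener}

Let $\mathcal L(z)=\int_0^\infty e^{-zu}K(u)du$, so that $\hat K(\omega)=\mathcal L(i\omega)$. Put
$$
g(z)=\det\mathcal L(z)\,\exp\Tr(\mathbf 1-\mathcal L(z)),\qquad\psi(\omega)=2\omega^{-2}\log|g(i\omega)| .
$$
With $P=\hat K(\mathbf 1+\omega^2V)\hat K^*$ we have
$$\omega^2E_K(\omega,V)=\Tr(P-\mathbf 1)+2\re\Tr(\mathbf 1-\hat K).$$
The inequality $\Tr(P-\mathbf 1)\ge\log\det P$ gives $E_K\ge\Phi+\psi$, with equality when $P=\mathbf 1$.

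(i) The function $g$ is entire and bounded on the right half plane. Since $\mathcal L(0)=\mathbf 1$, we have $g(z)=1+O(z^2)$ near zero. Hence $\psi$ is bounded near zero. It is integrable, because $\log|g(i\omega)|/(1+\omega^2)$ is integrable for every bounded analytic function which is not identically zero. For $x>0$ the Poisson inequality reads
\begin{equation}\label{eq.poisson}
\frac{\log|g(x)|}x\le\frac1\pi\int\frac{\log|g(i\omega)|}{x^2+\omega^2}\,d\omega .
\end{equation}
Letting $x\to0$ gives $\int\psi\ge0$.

(ii) The matrix $\mathbf 1+\omega^2V(\omega)$ is a real rational function of $\omega^2$ and is positive definite for real $\omega$. By the spectral factorization theorem \cite{Youla} it equals $R(i\omega)R(i\omega)^*$, where $R$ is real rational and both $R$ and $R^{-1}$ are analytic in the closed right half plane. Then $R(0)$ is orthogonal, and we normalize it to $\mathbf 1$.

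Since $V$ is uniformly positive definite, $\mathcal L=R^{-1}$ vanishes at infinity. It is thus the Laplace transform of a real, exponentially decaying $K$, for which $\int K=\mathbf 1$ and $P=\mathbf 1$. The function $\log|g|$ is the sum of a bounded harmonic function and finitely many terms $\pm\log|z-z_j|$ with $\re z_j<0$. Each of these equals its Poisson integral. So \eqref{eq.poisson} is an equality, and $\int\psi=0$. \qed

\end{document}
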